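\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{List-Decodable Regression with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
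\maketitle

\begin{abstract}
We consider linear regression in $\R^d$ when most labels are corrupted and the examples have an arbitrary distribution. In the Massart model, each label is protected with probability $\alpha$ and is otherwise chosen by an adversary. Efficient distribution-free algorithms were known for $\alpha>1/2$. We give one for every constant $\alpha>0$. In time $d^{O(1/\alpha)}$, it learns to predict at most $\lceil 1/\alpha\rceil$ values that include the clean label. If the examples have a density, it recovers an equally short list of parameter vectors. Given clean unlabeled data, it also tolerates outliers with adversarial covariates. This is the standard list-decodable setting, where previous algorithms relied on sum-of-squares certificates of anti-concentration. We prove a Statistical Query lower bound of $d^{\Omega(1/\alpha)}$ for Gaussian examples, which matches the exponent up to a constant factor. We also extend the algorithm to labels with observation noise, and to ReLUs under every symmetric distribution.
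\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithmic robust statistics asks which estimation tasks remain tractable in high dimensions when an adversary supplies part of the data~\cite{DKKLMS16,LRV16}. Two goals have driven much of the work on robust regression. One is to tolerate as much corruption as possible. The other is to assume as little as possible about the uncorrupted examples.

The first goal leads to \emph{list-decodable} learning~\cite{BBV08,CSV17}. When only an $\alpha\le1/2$ fraction of the data is clean, the adversary can imitate about $1/\alpha$ different targets, so the learner is allowed a short list of answers. Karmalkar, Klivans and Kothari~\cite{KKK19} and Raghavendra and Yau~\cite{RY20} solved list-decodable linear regression in time $d^{\poly(1/\alpha)}$. They require the distribution of the examples to be anti-concentrated, and this fact must have a low-degree sum-of-squares proof. Such proofs are known for Gaussians and for few other families.

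The second goal leads to semi-random noise. Diakonikolas, Park and Tzamos~\cite{DPT21} adapted the Massart model~\cite{MN06} to real-valued labels: the adversary chooses the corrupted values, but their locations are random. They recover a linear function exactly, in polynomial time, under any distribution that is not concentrated on a hyperplane. Their method is $\ell_1$-regression after a change of variables, and it needs a clean majority. The two lines of work leave the following question.
\begin{center}
\emph{Is regression tractable when most of the labels are adversarial\\ and the distribution of the examples is arbitrary?}
\end{center}
We show that it is. We work in the model of~\cite{DPT21}, with the noise rate $\eta=1-\alpha$ now allowed to approach $1$, and in a second model in which the covariates are corrupted too.

\begin{definition}[Noise Models]\label{def:models}
Let $\D$ be an unknown distribution on $\R^d$, let $\w^*\in\R^d$ be unknown, and let $0<\alpha\le 1$. The learner requests $n$ labeled samples $(\x_i,y_i)$.
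\begin{itemize}
\item[(a)] In the \emph{Massart model}, the $\x_i$ are i.i.d.\ from $\D$. Each sample is \emph{protected} with probability $\alpha$, independently of the examples and of the other samples. Protected samples have $y_i=\w^*\cdot\x_i$. An adversary who sees everything sets the other labels.
\item[(b)] In the \emph{additive model}, $\lceil\alpha n\rceil$ protected samples have $\x_i$ i.i.d.\ from $\D$ and $y_i=\w^*\cdot\x_i$. The adversary chooses the remaining pairs and the order of the samples. The learner also receives $n$ independent unlabeled examples from $\D$.
\end{itemize}
\end{definition}

The Massart model covers every joint distribution with $\Pr[y=\w^*\cdot\x\mid\x]\ge\alpha$. The additive model is the usual list-decodable setting together with unlabeled data. The unlabeled data are free when $\D$ is a known distribution such as the standard Gaussian.

\subsection{Main Results}

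A \emph{$k$-list predictor} maps each $\x$ to at most $k$ real numbers. Its \emph{error at accuracy $\tau$} is the probability, over $\x\sim\D$, that none of them is within $\tau\|\x\|_1$ of $\w^*\cdot\x$. Throughout, $\epsilon,\delta,\tau\in(0,1/2)$, and $R\ge1$ is a known bound on $\|\w^*\|_\infty$. Running times count arithmetic operations and also bound the cost of evaluating the predictor. Our main theorem assumes nothing about $\D$.

\begin{theorem}[Distribution-Free List Prediction]\label{thm:main}
Let $k\ge1$ and $N=\binom{d+k}{k}$, and suppose that $\gamma:=\min\{1,(k+1)\alpha-1\}$ is positive. In the Massart model, there is an algorithm that draws $n=\tilde O\big(N^4\log(1/\delta)/(\epsilon\gamma)^2\big)$ samples, runs in time $\poly(n,\log(R/\tau))$, and with probability $1-\delta$ outputs a $k$-list predictor whose error at accuracy $\tau$ is at most $\epsilon$. In the additive model the same holds with error at most $\frac{1}{(k+1)\alpha}+\epsilon$.
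\end{theorem}

Taking $k=\lceil1/\alpha\rceil$ gives $\gamma\ge\alpha$ and time $d^{O(1/\alpha)}\poly(1/\epsilon,\log(R/\tau\delta))$. For each fixed $\alpha$ we may take $k=\lfloor1/\alpha\rfloor$. This list size is optimal, because a uniform mixture of $\lfloor1/\alpha\rfloor$ linear functions is a legal input for each of its components. The number of samples does not depend on $R$ or $\tau$. If the examples and $\w^*$ are rational with bounded bit complexity, an exponentially small $\tau$ followed by rounding gives lists that contain the clean label exactly. The case $k=1$ is the regime $\eta<1/2$ of~\cite{DPT21}.

A short list of \emph{vectors} cannot be obtained without some assumption. If $\D$ is uniform on the standard basis, then $\lfloor1/\alpha\rfloor^d$ vectors can explain the same data. The following condition rules this out.

\begin{definition}[Spread Distributions]\label{def:spread}
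Given $k$, we call $\D$ \emph{$(\rho,b)$-spread} if every homogeneous polynomial $p$ of degree $k(k+1)$ satisfies
\[
\Pr_{\x\sim\D}\big[\x\ne0\text{ and }|p(\x/\|\x\|_1)|\ge2^{-b}\|p\|\big]\ge\rho,
\qquad\text{where }\|p\|=\max_{\|\x\|_1=1}|p(\x)|.
\]
\end{definition}

Every distribution with a density is $(\rho,b)$-spread for each $\rho<1$ and some finite $b$. For isotropic log-concave distributions $b$ is polynomial (Lemma~\ref{lem:spread}). The parameter $b$ plays the role of a bit complexity and enters only the running time.

\begin{theorem}[Parameter Recovery]\label{thm:param}
Let $\D$ be $(\rho,b)$-spread. Put $\gamma=\min\{1,(k+1)\alpha-1\}$ in the Massart model and $\gamma=\min\{1,(k+1)\alpha\rho-1\}$ in the additive model, and suppose $\gamma>0$. There is an algorithm that draws $n=\tilde O\big(N^4\log(1/\delta)/(\rho\gamma)^2\big)$ samples, runs in expected time $\poly(n,b,\log(R/\tau))$, and outputs at most $k$ vectors. With probability $1-\delta$, one of them is within $\ell_\infty$-distance $\tau$ of $\w^*$.
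\end{theorem}

For example, take $k=\lceil1/\alpha\rceil$ and $\rho=1-\alpha/4$. Then noiseless list-decodable regression with standard Gaussian inliers is solved in time $d^{O(1/\alpha)}$, with a list of size $\lceil1/\alpha\rceil$. The same holds for every isotropic log-concave distribution from which we can sample.

The results transfer to nonlinear activations.

\begin{corollary}[ReLUs and Other Activations]\label{cor:relu}
Consider the Massart model with protected labels $\psi(\w^*\cdot\x)$. Theorems~\ref{thm:main} and~\ref{thm:param} continue to hold
\begin{itemize}
\item[(a)] with $\alpha/2$ in place of $\alpha$, if $\psi=\relu$ and $\D$ is invariant under $\x\mapsto-\x$;
\item[(b)] with $\alpha/L$ in place of $\alpha$, if each value has at most $L$ preimages under $\psi$ and these can be computed efficiently.
\end{itemize}
\end{corollary}

Part (b) includes leaky ReLUs and real phase retrieval. We can also allow noise in the protected labels. The resulting accuracy is independent of the dimension and of the distribution.

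\begin{theorem}[Observation Noise]\label{thm:noise}
Fix $\alpha>0$. Consider the Massart model with $\|\x\|_1\le R$, where protected labels only satisfy $|y-\w^*\cdot\x|\le\sigma$ for a known $\sigma>0$. There is an algorithm that draws $\poly(d,1/\epsilon)$ samples, runs in time $\poly(d,1/\epsilon,\log(2+R/\sigma))$, and outputs a $2^{O(1/\alpha)}$-list predictor. With probability $9/10$, on all but an $\epsilon$ fraction of $\D$, its list contains a value within $C_\alpha\sigma/\sqrt\epsilon$ of $\w^*\cdot\x$. Here $C_\alpha$ depends only on $\alpha$.
\end{theorem}

Unbounded noise $\xi$ with $\Pr[|\xi|\le\sigma\mid\x]\ge1/2$ is covered by halving $\alpha$. The exponent of $d$ in Theorem~\ref{thm:noise} is $2^{O(1/\alpha)}$, and we do not know whether this is necessary. For Theorems~\ref{thm:main} and~\ref{thm:param}, we prove a matching lower bound in the Statistical Query (SQ) model~\cite{Kea98}.

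\begin{theorem}[SQ Lower Bound]\label{thm:sq}
There are constants $c,C>0$ such that the following holds for $\alpha\le1/100$ and $d\ge C/\alpha$. Consider the Massart model with $\D=\mathcal N(0,I)$ and $\|\w^*\|_2=1$. Suppose that, with probability $1/2$, an SQ algorithm outputs either at most $2^{cd}$ vectors, one within Euclidean distance $1/2$ of $\w^*$, or a $k$-list predictor with error at most $1/2$ at accuracy $1/(100kd)$. Then it makes at least $(\alpha d)^{c/\alpha}$ queries, or a query of tolerance at most $(\alpha d)^{-c/\alpha}$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Lifting}
Without a clean majority, the set of plausible parameters is not convex. We therefore replace $\w$ by the vector $\m(\w)\in\R^N$ of its monomials of degree at most $k$, and maintain an origin-centered ellipsoid containing $\m(\w^*)$. Each example defines a linear map $T_\x$ that sends $\m(\w)$ to $(1,t,\dots,t^k)$, where $t=\w\cdot\x$. If the image of the ellipsoid under $T_\x$ is flat, then $\w^*\cdot\x$ is close to a root of a known polynomial of degree $k$. These roots form our list. The task is thus to flatten the image for most $\x$.

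\paragraph{Counting Dimensions}
For each $\x$ whose image is not yet flat, we change coordinates in $\R^{k+1}$ so that the image is the unit ball. The label of $\x$ specifies one line in this space. A generic point of the ellipsoid has a $1/(k+1)$ fraction of its squared length along that line, whatever the label is. The image of $\m(\w^*)$ lies entirely on the line whenever the sample is protected. Protection is independent of $\x$, so on average it has at least an $\alpha$ fraction of its squared length there. When $\alpha>1/(k+1)$, the gap gives a quadratic inequality that holds at $\m(\w^*)$ and fails on average over the ellipsoid. We use it to reduce the volume. The bound $1/(k+1)$ is a trace identity, which is why no anti-concentration is needed.

\paragraph{Observation Noise}
Two things change when labels are approximate. First, the change of coordinates can magnify a small error in the label. We avoid this by using Gaussian quadrature to select well-separated candidate labels, and by replacing the line with a plane. Second, containment in an ellipsoid only gives an accuracy that degrades with $d$. We instead maximize an average of log-determinants over the examples, whose optimality condition is dimension-free.

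\subsection{Related Work}

\paragraph{Massart Noise}
Distribution-free algorithms for Massart noise began with halfspaces~\cite{DGT19}. For real labels, the closest works are~\cite{DPT21} and Chen, Koehler, Moitra and Yau~\cite{CKMY21}, who allow observation noise. Both assume $\eta<1/2$. For ReLUs, the algorithm of~\cite{DPT21} needs every homogeneous halfspace to have noticeable mass. Without any assumption the ReLU problem is SQ-hard already at $\eta=1/3$~\cite{DKRS22}. Noise rates close to $1$ have been handled for \emph{oblivious} corruptions, which are additive and independent of $\x$; see, e.g.,~\cite{dNS21,DKPT23}. Our adversary has no such restriction.

\paragraph{List-Decodable Regression}
The algorithms of~\cite{KKK19,RY20}, and the subspace recovery algorithm of~\cite{BK21}, use certifiable anti-concentration. Their exponents are higher powers of $1/\alpha$, even for Gaussians. Certificates of quasi-polynomial size are known for some further families~\cite{BKRTV24}. These works handle adversarial covariates without the unlabeled data that we use. Another route assumes that samples arrive in large batches from a single source~\cite{DJKS23}. An SQ lower bound of $d^{\poly(1/\alpha)}$ was proved in~\cite{DKPPS21}. Theorem~\ref{thm:sq} makes the exponent linear in $1/\alpha$, and it needs only label corruptions and noiseless inliers. Its proof follows the moment-matching method of~\cite{DKS17,DKPPS21}. SQ bounds for singular distributions like ours were developed in~\cite{DKRS23}. Such bounds do not exclude algebraic algorithms for noiseless problems~\cite{ZSWB22}.

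\paragraph{Related Techniques}
Our change of coordinates is a higher-rank version of the radial-isotropic transformation~\cite{For02,HM13,DPT21}. The same normalization appears in the scaling of Brascamp--Lieb data~\cite{GGOW18}. Linearizing polynomial constraints and reading candidates off the roots is familiar from~\cite{Sud97,VMS05,AG11}. Whitening in $O(1/\alpha)$ dimensions was used for list-decodable mean estimation in~\cite{DKKLT21}, and list predictors for classification are studied in~\cite{CP23}. The optimality condition in Section~\ref{sec:noise} is the one from optimal experimental design~\cite{KW60}.

\section{Linear Regression with a Majority of Corruptions}\label{sec:linear}

Divide the labels and $\tau$ by $R$, and divide each sample $(\x,y)$ by $\|\x\|_1$. We may then assume $\|\w^*\|_\infty\le1$ and $\|\x\|_1=1$. The example $\x=0$ is left alone, and we always predict $0$ on it. Write $\x_1',\dots,\x_n'$ for the unlabeled examples in the additive model, normalized in the same way. In the Massart model set $\x_i'=\x_i$.

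\subsection{The Algorithm}

Let $\m(\w)\in\R^N$ list the monomials in $\w$ of degree at most $k$, and let $\m^*=\m(\w^*)$. Let $\bv(t)=(1,t,\dots,t^k)^\top$. Expanding the powers of $\w\cdot\x$ defines a matrix $T_\x\in\R^{(k+1)\times N}$ with
\[
T_\x\,\m(\w)=\bv(\w\cdot\x)\qquad\text{for all }\w.
\]
We have $\|\m^*\|_2^2\le N$. Each row of $T_\x$ has $\ell_1$-norm at most $1$, so $\|T_\x\|^2\le k+1$.

The algorithm maintains a positive definite $A\in\R^{N\times N}$, representing the ellipsoid $\{\bu:\bu^\top A\bu\le1\}$. Put $H_\x=T_\x A^{-1}T_\x^\top$. Given a threshold $\zeta\in(0,1)$, call $\x$ \emph{active} if $H_\x\succ\zeta I$. For active $\x$ and any $y\in\R$, define
\[
W_\x=T_\x^\top H_\x^{-1}T_\x,\qquad
U_{\x,y}=\frac{T_\x^\top H_\x^{-1}\bv(y)\bv(y)^\top H_\x^{-1}T_\x}{\bv(y)^\top H_\x^{-1}\bv(y)}.
\]
For inactive $\x$ both matrices are zero. All of these objects depend on the current $A$.

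\begin{algorithm}[hbt!]
\caption{Shrinking the lifted ellipsoid}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $(\x_i,y_i)_{i=1}^n$, examples $(\x_i')_{i=1}^n$, and parameters $\theta,\zeta\in(0,1)$
\State $s\gets\theta/(4N)$ and $A\gets I/N$
\Loop
\State $Q\gets\frac{\alpha}{n}\sum_{i=1}^nW_{\x_i'}-\frac1n\sum_{i=1}^nU_{\x_i,y_i}$
\If{$\tr(A^{-1}Q)\le\theta$} \textbf{return} $A$ \EndIf
\State $A\gets(A+sQ)/(1+s^2)$
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas. The first is the dimension count, and it holds for arbitrary labels.

\begin{lemma}[Structural Lemma]\label{lem:struct}
Let $\x$ be active and $y\in\R$. Then $0\preceq U_{\x,y}\preceq W_\x\preceq A$, and
\[
\tr(A^{-1}W_\x)=k+1,\qquad \tr(A^{-1}U_{\x,y})=1.
\]
If $y=\w^*\cdot\x$, then $\m^{*\top}U_{\x,y}\m^*=\m^{*\top}W_\x\m^*$.
\end{lemma}

\begin{proof}
Let $S=T_\x A^{-1/2}$, so that $H_\x=SS^\top$. The matrix $A^{-1/2}W_\x A^{-1/2}=S^\top(SS^\top)^{-1}S$ is the orthogonal projection onto the row space of $S$, which has dimension $k+1$. The vector $\mathbf z=S^\top H_\x^{-1}\bv(y)$ lies in this space and has $\|\mathbf z\|_2^2=\bv(y)^\top H_\x^{-1}\bv(y)>0$. Hence $A^{-1/2}U_{\x,y}A^{-1/2}$ is the projection onto the line through $\mathbf z$. This gives the inequalities and the traces. If $y=\w^*\cdot\x$, then $T_\x\m^*=\bv(y)$, and both quadratic forms equal $\bv(y)^\top H_\x^{-1}\bv(y)$.
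\end{proof}

The adversary influences $A$, so we need concentration for all $A$ at once. Call $A$ \emph{valid} if $\m^{*\top}A\m^*\le1$. For valid $A$, the function $f_A(\x)=\m^{*\top}W_\x\m^*$ takes values in $[0,1]$ by Lemma~\ref{lem:struct}.

\begin{lemma}[Uniform Convergence]\label{lem:vc}
Let $n\ge Cs^{-2}(N^2\log(k+2)+\log(1/\delta))$ for a large constant $C$. With probability $1-\delta$, every valid $A$ satisfies
\[
\frac1n\sum_{i=1}^nf_A(\x_i')\le\E_\D f_A+\frac s2,
\qquad
\frac1n\sum_{i\ \mathrm{protected}}f_A(\x_i)\ge\alpha\,\E_\D f_A-\frac s2,
\]
and the fraction of active $\x_i'$ is within $s/2$ of $\Pr_\D[\x\text{ is active}]$.
\end{lemma}

\begin{proof}
We use the following bound of Goldberg and Jerrum~\cite{GJ95}. If membership in a family of sets is decided by a Boolean combination of $r$ polynomial inequalities of degree at most $D$ in $p$ real parameters, then the family has VC dimension $O(p\log(2Dr))$.

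Take as parameters the entries of $A^{-1}$ and a level $c\ge0$. The matrix $H_\x$ is linear in these. Activity means that the $k+1$ leading principal minors of $H_\x-\zeta I$ are positive. The event $f_A(\x)>c$ adds the inequality $\bv^\top\mathrm{adj}(H_\x)\bv>c\det H_\x$, where $\bv=\bv(\w^*\cdot\x)$. So the active sets and the superlevel sets have VC dimension $V=O(N^2\log(k+2))$.

By the VC inequality, their empirical measures on $n$ i.i.d.\ points are uniformly accurate to $O(\sqrt{(V+\log(1/\delta))/n})$. Integrating over $c\in[0,1]$ gives the same accuracy for the mean of $f_A$. This proves the first and last claims. For the second claim in the Massart model, apply the same argument to the i.i.d.\ pairs formed by $\x_i$ and its protection bit. In the additive model, apply it to the $\lceil\alpha n\rceil$ protected examples. The deviation is then larger by a factor $\alpha^{-1/2}$, but it is multiplied by $\alpha$.
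\end{proof}

\begin{proposition}\label{prop:main}
Algorithm~\ref{alg:main} stops after $O(N^2\theta^{-2}\log(N/\theta\zeta))$ iterations. On the event of Lemma~\ref{lem:vc}, its output is valid. If also $(k+1)\alpha>1$, then
\[
\Pr_\D[\x\text{ is active}]\le\frac\theta8+
\begin{cases}
\theta/((k+1)\alpha-1)&\text{in the Massart model},\\
(1+\theta)/((k+1)\alpha)&\text{in the additive model}.
\end{cases}
\]
\end{proposition}

\begin{proof}
\emph{Termination.} By Lemma~\ref{lem:struct}, the eigenvalues of $Z=A^{-1/2}QA^{-1/2}$ lie in $[-1,1]$. So $A$ stays positive definite. An update occurs only if $\tr Z>\theta$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, each update increases $\ln\det A$ by
\[
\ln\det(I+sZ)-N\ln(1+s^2)\ge s\theta-2Ns^2=\frac{\theta^2}{8N}.
\]
On the other hand, $W_\x\preceq\beta I$ for every $\x$, where $\beta=(k+1)/\zeta$. Thus $Q\preceq\beta I$, and the update preserves the inequality $A\preceq(\beta/s)I$. So $\ln\det A$ starts at $-N\ln N$ and never exceeds $N\ln(\beta/s)$. This bounds the number of iterations.

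\emph{Validity.} The initial matrix is valid. Suppose that $A$ is valid. Every $U_{\x_i,y_i}$ is positive semidefinite, so we may drop the unprotected samples. Lemmas~\ref{lem:struct} and~\ref{lem:vc} give
\[
\m^{*\top}Q\m^*\le\frac\alpha n\sum_{i=1}^nf_A(\x_i')-\frac1n\sum_{i\ \mathrm{protected}}f_A(\x_i)\le s.
\]
Hence $\m^{*\top}(A+sQ)\m^*\le1+s^2$, and the next matrix is valid.

\emph{Active mass.} At termination, let $a'$ and $a$ be the fractions of active points among the $\x_i'$ and the $\x_i$. Lemma~\ref{lem:struct} gives
\[
(k+1)\alpha a'-a=\tr(A^{-1}Q)\le\theta.
\]
In the Massart model $a=a'$, and in the additive model $a\le1$. Solve for $a'$ and add the sampling error $s/2\le\theta/8$.
\end{proof}

On rational inputs, polynomially many bits suffice. After each update, round $A$ to a matrix between $(1-\theta^2/32N^2)A$ and $A$. This preserves validity and the upper bound on $A$, and it loses at most half of the gain in $\ln\det A$. The least eigenvalue of $A$ falls by at most a constant factor per iteration, so the required precision is polynomial.

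\subsection{From the Ellipsoid to Lists: Proof of Theorem~\ref{thm:main}}

We identify $\bq\in\R^{k+1}$ with the polynomial $q(t)=\bq\cdot\bv(t)$.

\begin{lemma}\label{lem:roots}
Given $\bq$ with $\|\bq\|_2=1$ and $\tau\in(0,1]$, one can compute in polynomial time at most $k$ numbers such that every $t\in[-1,1]$ with $|q(t)|\le(\tau/5)^k$ is within $\tau$ of one of them.
\end{lemma}

\begin{proof}
If $q$ is constant, there is no such $t$. Otherwise write $q(t)=c\prod_{i=1}^j(t-z_i)$ with complex roots and $1\le j\le k$. Expanding the product gives $1\le\|\bq\|_1\le2^j|c|\prod_i\max\{1,|z_i|\}$. Suppose $t\in[-1,1]$ is farther than $4\tau/5$ from every root. Considering $|z_i|\le2$ and $|z_i|>2$ separately, we get $|t-z_i|>(2\tau/5)\max\{1,|z_i|\}$. Therefore $|q(t)|>(\tau/5)^j\ge(\tau/5)^k$. It suffices to output the real parts of the roots, computed to accuracy $\tau/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
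Run Algorithm~\ref{alg:main} with $\theta=\epsilon\gamma/2$ and $\zeta=(\tau/5)^{2k}$, and with $n$ as in Lemma~\ref{lem:vc}. By Proposition~\ref{prop:main}, the active mass is at most the claimed error in each model. For an inactive $\x$, compute a unit vector $\bq$ with $\bq^\top H_\x\bq\le\zeta$. By the Cauchy--Schwarz inequality and validity,
\begin{equation}\label{eq:cs}
q(\w^*\cdot\x)^2=(\bq^\top T_\x\m^*)^2\le(\bq^\top H_\x\bq)(\m^{*\top}A\m^*)\le\zeta.
\end{equation}
Lemma~\ref{lem:roots} gives at most $k$ numbers, one of which is within $\tau$ of $\w^*\cdot\x$.
\end{proof}

\section{Parameter Recovery}\label{sec:param}

We first check that Definition~\ref{def:spread} is mild.

\begin{lemma}\label{lem:spread}
If $\D$ has a density and $\rho<1$, then $\D$ is $(\rho,b)$-spread for some finite $b$. If the density is at most $2^c$ and $\Pr[\|\x\|_1>2^c]\le(1-\rho)/2$, where $c\ge1$, then $b=O\big(k^2(cd+\log\frac1{1-\rho})\big)$ suffices.
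\end{lemma}

\begin{proof}
Let $D=k(k+1)$. For a convex body $V\subset\R^d$, a measurable $E\subseteq V$ and a polynomial $p$ of degree $D$, the inequality of Brudnyi and Ganzburg~\cite{BG73} states that
\[
\sup_V|p|\le(4d\vol V/\vol E)^D\sup_E|p|.
\]
Let $V$ be an origin-centered $\ell_1$-ball of mass at least $(1+\rho)/2$. For homogeneous $p\ne0$, let $E=\{\x\in V:|p(\x)|<2^{-b}\|p\|\,\|\x\|_1^D\}$. Then $\vol E\le4d\,2^{-b/D}\vol V$, uniformly in $p$. By absolute continuity, $E$ has mass at most $(1-\rho)/2$ once $b$ is large. Under the quantitative hypothesis, its mass is at most $4d\,2^{-b/D}2^{(c+1)d+c}$.
\end{proof}

For a spread distribution, we will show that the ellipsoid yields a correct list at \emph{every} point, including points outside the support. The next lemma turns such lists into vectors.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that for every $\x$ with $\|\x\|_1\le1$ we can compute a list $\Lambda(\x)$ of at most $k$ numbers, one within $\tau_0$ of $\w^*\cdot\x$. Let $\Gamma=4d(k+1)^2$. In expected polynomial time we can find at most $k$ vectors, one within $\ell_\infty$-distance $(\Gamma+1)^{dk^2}\tau_0$ of $\w^*$.
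\end{lemma}

\begin{proof}
We process the coordinates in order. At stage $j$ we keep candidates in $\R^j$ and a number $\xi\ge\tau_0$, such that some candidate is within $\ell_\infty$-distance $\xi$ of $(w_1^*,\dots,w_j^*)$. Initially $\xi=\tau_0$ and the only candidate is the empty vector.

At the start of stage $j$, extend each of the at most $k$ old candidates by each value in $\Lambda(\mathbf e_j)$. While more than $k$ candidates remain, take any $k+1$ of them. If two are within $\Gamma\xi$ of each other, delete one and multiply $\xi$ by $\Gamma+1$.

Otherwise draw $\x$ uniformly from $[-1/d,1/d]^j\times\{0\}^{d-j}$. For two of these candidates $\bu,\bu'$, the variable $(\bu-\bu')\cdot\x$ has density at most $d/(2\Gamma\xi)$. It therefore lies in $[-4\xi,4\xi]$ with probability at most $1/(k+1)^2$. After at most two trials in expectation, the $k+1$ values $\bu\cdot\x$ are pairwise more than $4\xi$ apart. One of them is then farther than $2\xi$ from all of $\Lambda(\x)$. That candidate is not within $\xi$ of the target, and we delete it. There are at most $dk^2$ deletions in total.
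\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Normalize as in Section~\ref{sec:linear}. Run Algorithm~\ref{alg:main} with $\theta=\rho\gamma/4$ and a threshold $\zeta$ chosen below. By Proposition~\ref{prop:main}, the active mass is at most $\rho/4+\theta/8$ in the Massart model. In the additive model it is at most
\[
\rho\,\frac{1+\gamma/4}{1+\gamma}+\frac\theta8\le\rho\Big(1-\frac{3\gamma}8\Big)+\frac{\rho\gamma}{32}.
\]
In both cases it is less than $\rho$.

Let $\hat H_\x=T_\x(A+I)^{-1}T_\x^\top$ and $p(\x)=\det\hat H_\x$. Row $j$ of $T_\x$ is homogeneous of degree $j$ in $\x$, for $0\le j\le k$. So $p$ is homogeneous of degree $k(k+1)$. For $\|\x\|_1=1$ we have $\hat H_\x\preceq H_\x$ and $\hat H_\x\preceq(k+1)I$. Thus $0\le p(\x)\le\zeta(k+1)^k$ at every inactive $\x$. The event in Definition~\ref{def:spread} has mass at least $\rho$, so it contains an inactive point. It follows that $\|p\|\le2^b\zeta(k+1)^k$, and hence
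\[
\lambda_{\min}(\hat H_\x)\le\big(2^b\zeta(k+1)^k\big)^{1/(k+1)}\qquad\text{for \emph{all} }\x\text{ with }\|\x\|_1=1.
\]

Let $\tau_0=\tau(\Gamma+1)^{-dk^2}$, and choose $\zeta$ so that the right side equals $(\tau_0/5)^{2k}/(N+1)$. Then $\log(1/\zeta)=\poly(d,k,b,\log(1/\tau))$. Since $\m^{*\top}(A+I)\m^*\le N+1$, the argument of~\eqref{eq:cs} and Lemma~\ref{lem:roots} give a list of accuracy $\tau_0$ at every such $\x$. By homogeneity we have lists whenever $\|\x\|_1\le1$. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\section{ReLU Regression with a Majority of Corruptions}\label{sec:relu}

In the Massart model, our proofs use only two facts. The examples and the protection bits are independent i.i.d.\ sequences, and protected labels are correct. Corollary~\ref{cor:relu} follows by randomizing the data so that these facts hold for the linear function.

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
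(a) Replace each $(\x,y)$ by $(\tilde\x,\tilde y)=(r\x,ry)$, with an independent uniform sign $r$. By symmetry, $\tilde\x\sim\D$ is independent of $r$. Declare the new sample protected if the old one was and $r$ equals the sign of $\w^*\cdot\tilde\x$, where the sign of $0$ is $1$. This event has probability $\alpha/2$ and is independent of $\tilde\x$. On it, $\w^*\cdot\x\ge0$. So $y=\w^*\cdot\x$ and $\tilde y=\w^*\cdot\tilde\x$.

(b) List the preimages of $y$, pad the list to length $L$, and replace $y$ by a uniformly random entry. Declare the new sample protected if the old one was and the chosen entry is the first one equal to $\w^*\cdot\x$. This event has probability $\alpha/L$ and is independent of $\x$.
\end{proof}

\section{Regression with Observation Noise}\label{sec:noise}

This section proves Theorem~\ref{thm:noise}. Here we count finding the roots of a polynomial of constant degree as one operation. After a global rescaling, $\|\x\|_1\le1$ and $\|\w^*\|_\infty\le1$. We may assume $\sigma\le1$, since otherwise we can predict $0$. Set
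\[
k=\lceil4/\alpha\rceil,\qquad K=2^k,\qquad \theta=\epsilon/4,\qquad M=(K+2)/\theta,\qquad\zeta=(\sigma/5)^{2K}/M.
\]
We now define $\m$, $\bv$, $T_\x$ and $N$ with degree $K$ in place of $k$.

Let $\mathcal C_0$ be the set of matrices $0\preceq\Sigma\preceq2NI$ of the form $\Sigma=\mu[\m(\w)\m(\w)^\top]$, where $\mu$ is a linear functional on polynomials of degree at most $2K$ with $\mu[1]=1$. This set is convex and compact, and it contains $\Sigma^*=\m^*\m^{*\top}$. For positive definite $\Sigma\in\mathcal C_0$ and $\x\ne0$, the matrix $H_\x=T_\x\Sigma T_\x^\top$ is a positive definite Hankel matrix with top-left entry $1$. Gaussian quadrature~\cite{Sze75} writes it as
\[
H_\x=\sum_{j=0}^K\lambda_j\bv(z_j)\bv(z_j)^\top,
\]
with distinct real \emph{nodes} $z_j$ and positive weights summing to $1$. We make this representation unique by requiring $\sum_j\lambda_jz_j^{2K+1}=0$. Let $\kappa_\x(t)=\bv(t)^\top H_\x^{-1}\bv(t)$. By Cauchy--Schwarz, every polynomial $q$ of degree at most $K$ satisfies
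\begin{equation}\label{eq:kernel}
q(t)^2\le\kappa_\x(t)\,\bq^\top H_\x\bq=\kappa_\x(t)\sum_j\lambda_jq(z_j)^2.
\end{equation}

Scan the nodes from left to right. Select the first, and then each node more than $4\sigma$ beyond the last one selected. Call $\x$ \emph{active} if $H_\x\succ\zeta I$ and at least $k+1$ nodes are selected. The example $\x=0$ is inactive and is omitted from the sums below.

\begin{lemma}[Inactive Examples]\label{lem:inactive}
For inactive $\x\ne0$, one can compute at most $K$ numbers such that every $t^*\in[-1,1]$ with $\kappa_\x(t^*)\le M$ is within $2\cdot3^K\sqrt M\,\sigma$ of one of them.
\end{lemma}

\begin{proof}
If $\lambda_{\min}(H_\x)\le\zeta$, apply~\eqref{eq:kernel} to a least eigenvector and use Lemma~\ref{lem:roots} with degree $K$ and $\tau=\sigma$. Otherwise the nodes are covered by $L\le k$ intervals of radius $2\sigma$, and we output their centers $c_1,\dots,c_L$.

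Order the centers so that the distances $D_j=|t^*-c_j|$ are nondecreasing. We may assume $D_1\ge2\sigma$. The polynomial
\[
q(t)=\prod_{i=1}^L\Big(\frac{t-c_i}{t^*-c_i}\Big)^{2^{i-1}}
\]
has degree less than $K$, and $q(t^*)=1$. On the $j$th interval, the $i$th ratio has absolute value at most $2\sigma/D_j$ for $i=j$, at most $3D_j/D_1$ for $i<j$, and at most $3$ for $i>j$. Since $\sum_{i<j}2^{i-1}<2^{j-1}$, on this interval
\[
|q|\le3^K(2\sigma/D_1)^{2^{j-1}}\le3^K\cdot2\sigma/D_1.
\]
Now~\eqref{eq:kernel} gives $1\le M(3^K\cdot2\sigma/D_1)^2$, as required.
\end{proof}

\begin{lemma}[Active Examples]\label{lem:active}
For active $\x$ and any $y$, one can compute matrices $0\preceq U_{\x,y}\preceq W_\x\preceq\Sigma^{-1}$, with $W_\x$ independent of $y$, such that
\begin{itemize}
\item[(i)] $\tr(\Sigma W_\x)=k+1$ and $\tr(\Sigma U_{\x,y})=2$;
\item[(ii)] $\m(\w)^\top W_\x\m(\w)\le(K+1)/\zeta$ whenever $\|\w\|_\infty\le1$;
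\item[(iii)] $\m^{*\top}U_{\x,y}\m^*\ge\frac34\,\m^{*\top}W_\x\m^*$ if $|y-\w^*\cdot\x|\le\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi(t)=\prod_{j=0}^K(t-z_j)$. Let $\phi_j(t)=c_j\pi(t)/(t-z_j)$, with $c_j$ chosen so that $\phi_j(z_j)=\lambda_j^{-1/2}$. These $K+1$ polynomials are orthonormal for $H_\x$, so $\sum_j\phi_j^2=\kappa_\x$. Let $J$ index the first $k+1$ selected nodes. Let $\Phi$ be the matrix with $\Phi\bv(t)=(\phi_j(t))_{j\in J}$, and put $S=\Phi T_\x$. Then $S\Sigma S^\top=I$.

Choose $j_0\in J$ with $z_{j_0}$ nearest to $y$. Every other $j\in J$ has $|y-z_j|>2\sigma$. Define $\mathbf a\in\R^J$ by $a_{j_0}=0$ and $a_j=c_j/(y-z_j)$ otherwise. Let $P$ be the orthogonal projection onto the plane spanned by $\mathbf e_{j_0}$ and $\mathbf a$. Set
\[
W_\x=S^\top S,\qquad U_{\x,y}=S^\top PS.
\]
After conjugation by $\Sigma^{1/2}$, these are nested projections of ranks $k+1$ and $2$. This gives the matrix inequalities and (i). Part (ii) holds because $\kappa_\x(t)\le(K+1)/\zeta$ for $|t|\le1$.

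For (iii), let $t=\w^*\cdot\x$, so that $S\m^*=(\phi_j(t))_{j\in J}$. For $j\ne j_0$,
\[
\pi(t)a_j=\phi_j(t)\Big(1+\frac{t-y}{y-z_j}\Big),\qquad\Big|\frac{t-y}{y-z_j}\Big|\le\frac12.
\]
Thus the point $\phi_{j_0}(t)\mathbf e_{j_0}+\pi(t)\mathbf a$ of the plane is within $\frac12\|S\m^*\|_2$ of $S\m^*$. Hence $\|PS\m^*\|_2^2\ge\frac34\|S\m^*\|_2^2$.
\end{proof}

As before, both matrices are zero for inactive $\x$.

\begin{algorithm}[hbt!]
\caption{Cutting planes for noisy labels}\label{alg:noise}
\begin{algorithmic}[1]
\State $\mathcal C\gets\mathcal C_0$
\Loop
\State Let $\Sigma$ maximize $F(\Sigma)=\frac1n\sum_i\ln\det(T_{\x_i}\Sigma T_{\x_i}^\top)+\frac1N\ln\det\Sigma$ over $\mathcal C$
\State $Q\gets\frac1n\sum_i\big(\frac{3\alpha}4W_{\x_i}-U_{\x_i,y_i}\big)$
\If{$\tr(\Sigma Q)\le\theta$} \textbf{return} $\Sigma$ \EndIf
\State $\mathcal C\gets\{\Sigma'\in\mathcal C:\tr(\Sigma'Q)\le\theta/2\}$
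\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Sampling.} Let $f_\Sigma(\x)=\m^{*\top}W_\x\m^*$. Activity, $f_\Sigma(\x)$ and $\kappa_\x(\w^*\cdot\x)$ are semialgebraic functions of $H_\x$ and $\w^*\cdot\x$. By quantifier elimination, their description complexity depends only on $K$. Since $H_\x$ is linear in $\Sigma$, their superlevel sets have VC dimension $O_K(N^2)$, as in Lemma~\ref{lem:vc}. Take $n=O_K(N^4/\epsilon^2)$. With probability $9/10$, the empirical measures of all these sets are accurate to $\theta/(8N(K+2))$, with or without restriction to the protected samples. We condition on this event.

\emph{The target is never cut.} Let $\Sigma_{\mathrm u}\succ0$ be the moment matrix of the uniform distribution on $[-1,1]^d$. Put $\Sigma^\circ=(1-\beta)\Sigma^*+\beta\Sigma_{\mathrm u}$, where $\beta=\theta\zeta/(5(K+1))$. We show by induction that $\mathcal C$ contains $\Sigma^*$ and $\Sigma^\circ$.

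If it does, the maximizer $\Sigma$ is positive definite. The derivative of $F$ at $\Sigma$ in the direction $\Sigma^*-\Sigma$ is nonpositive, which gives
\begin{equation}\label{eq:opt}
\frac1n\sum_i\kappa_{\x_i}(\w^*\cdot\x_i)+\frac1N\m^{*\top}\Sigma^{-1}\m^*\le K+2.
\end{equation}
In particular $0\le f_\Sigma\le N(K+2)$, so empirical means of $f_\Sigma$ are accurate to $\theta/8$. By Lemma~\ref{lem:active}(iii),
\[
\tr(\Sigma^*Q)\le\frac34\Big(\frac\alpha n\sum_if_\Sigma(\x_i)-\frac1n\sum_{i\ \mathrm{protected}}f_\Sigma(\x_i)\Big)\le\frac\theta4.
\]
Lemma~\ref{lem:active}(ii) then gives $\tr(\Sigma^\circ Q)\le\theta/4+\theta/5$. Both matrices survive the cut.

\emph{Termination.} Let $\Sigma'\succ0$ survive the cut, and let $Z=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. We have $\tr((\Sigma-\Sigma')Q)\ge\theta/2$ and $\|\Sigma^{1/2}Q\Sigma^{1/2}\|\le1$. So some eigenvalue $z$ of $Z$ satisfies $|z-1|\ge\theta/(2N)$. The first term of $F$ is concave and $\Sigma$ is optimal, so
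\[
F(\Sigma')\le F(\Sigma)+\langle\nabla F(\Sigma),\Sigma'-\Sigma\rangle-\frac{z-1-\ln z}N\le F(\Sigma)-\Omega(\theta^2/N^3).
\]
The maximum of $F$ over $\mathcal C$ is always at least $F(\Sigma^\circ)$. Initially it is at most $F(\Sigma^\circ)+(K+2)\ln(2N/\lambda_{\min}(\Sigma^\circ))$. The matrix $\Sigma_{\mathrm u}$ is rational with $\poly(N)$ bits, so $\lambda_{\min}(\Sigma^\circ)\ge\beta2^{-\poly(N)}$. Hence there are $\poly(N,1/\epsilon,\log(2/\sigma))$ iterations.

Each maximization is a convex program. Its domain contains a relative ball of radius $2^{-\poly}$ around $\Sigma^\circ$, and the first two derivatives of $F$ are at most $2^{\poly}$ near the optimum. The ellipsoid method therefore achieves the first-order optimality condition up to an additive $2^{-\poly}$ in polynomial time. This error is absorbed by the slack in our inequalities.

\emph{Prediction.} At termination, let $a$ be the active fraction of the sample. Lemma~\ref{lem:active}(i) gives $\theta\ge\tr(\Sigma Q)=(\frac34\alpha(k+1)-2)a\ge a$. By~\eqref{eq:opt} and Markov's inequality, at most a $\theta$ fraction of the sample has $\kappa_\x(\w^*\cdot\x)>M$. Under $\D$, these two events have total probability at most $3\theta<\epsilon$. Outside them, Lemma~\ref{lem:inactive} gives the required list.
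\end{proof}

\section{A Matching SQ Lower Bound}\label{sec:sq}

An SQ algorithm accesses the law of $(\x,y)$ only by asking for expectations of $[-1,1]$-valued functions, each answered up to an additive tolerance. We construct Massart noise for which the label reveals nothing about the first $\Omega(1/\alpha)$ moments of $\w^*\cdot\x$.

Let $\varphi$ be the standard Gaussian density and $\ell=\lfloor1/(100\alpha)\rfloor\ge1$. Let $\omega(y)=1$ for $|y|\le4\sqrt\ell$ and $\omega(y)=e^{-y^2/4}$ otherwise. Put $B(y)=2\sqrt\ell\,\omega(y)$. Then $\int\omega\le12\sqrt\ell$ and $\int B\le24\ell$. We need a Nikolskii-type inequality for the Gaussian weight. Such inequalities are classical, and we include a proof.

\begin{lemma}\label{lem:nik}
Every polynomial $p$ of degree at most $\ell$ satisfies $|p(y)|\varphi(y)\le B(y)\int|p|\varphi$ for all $y$.
\end{lemma}

\begin{proof}
Let $g=p\varphi$, where $p$ may have complex coefficients. For $|y|\ge4\sqrt\ell$, Chebyshev's bound on the growth of polynomials gives $|p(y)|\le(2|y|/\sqrt\ell)^\ell\max_{|t|\le\sqrt\ell}|p(t)|$. Hence
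\[
|g(y)|\le(2\sqrt e\,|y|/\sqrt\ell)^\ell e^{-y^2/2}\|g\|_\infty\le e^{-y^2/4}\|g\|_\infty,
\]
using $\ln(2\sqrt e\,u)\le u^2/4$ for $u\ge4$. So $|g|\le\omega\|g\|_\infty$ everywhere. The Fourier transform $\hat g$ is again $\varphi$ times a polynomial of degree at most $\ell$, so it obeys the same bound. Therefore
\[
\|g\|_\infty\le\frac{\|\hat g\|_1}{2\pi}\le2\sqrt\ell\,\|\hat g\|_\infty\le2\sqrt\ell\,\|g\|_1.\qedhere
\]
\end{proof}

Let $h_j$ be the Hermite polynomials, orthonormal for $\varphi$.

\begin{lemma}\label{lem:match}
There is a joint law of $(t,y)$ with $t\sim\mathcal N(0,1)$ and $\Pr[y=t\mid t]\ge\alpha$, such that $a_j(y):=\E[h_j(t)\mid y]$ vanishes for $1\le j\le\ell$ and satisfies $|a_j(y)|\le2$ for all $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nik} and the Hahn--Banach theorem, for each $y$ there is a function $G_y$ with $|G_y|\le B(y)$ and $\int G_y\,p\,\varphi=p(y)\varphi(y)$ for all $p$ of degree at most $\ell$. Taking the one of least $L^2(\varphi)$-norm makes the choice measurable in $y$. Consider the nonnegative measure
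\[
\alpha\,\varphi(y)\,\delta_y(dt)\,dy\;+\;\alpha\,\big(B(y)-G_y(t)\big)\varphi(t)\,dt\,dy.
\]
Its $t$-marginal is $r(t)\varphi(t)$, where $r(t)\le\alpha(1+48\ell)\le1/2$. Give the remaining mass $(1-r(t))\varphi(t)\,dt$ the label $y=0$. Then $t$ is standard Gaussian, and the first term ensures $\Pr[y=t\mid t]\ge\alpha$.

Away from $0$, the label has density $\alpha B(y)$. For $y\ne0$ and $j\ge1$,
\[
a_j(y)=\frac{h_j(y)\varphi(y)-\int G_yh_j\varphi}{B(y)}.
\]
This vanishes for $j\le\ell$. Cram\'er's inequality $|h_j(y)|\le1.09\,e^{y^2/4}$ shows that the first term of the numerator is at most $B(y)$ in absolute value. So is the second, and hence $|a_j(y)|\le2$. Given $y=0$, the first $\ell$ coefficients vanish because $\E h_j(t)=0$. The conditional density is then at most $2\varphi$, so $|a_j(0)|\le2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
For a unit vector $\bu$, let $P_\bu$ be the law of $(\x,y)$ in which $\x\sim\mathcal N(0,I)$ and $y$ is drawn given $t=\bu\cdot\x$ as in Lemma~\ref{lem:match}. This is a Massart instance with target $\bu$. Let $P_0$ have the same marginals, with $\x$ and $y$ independent. For independent uniform unit vectors $\bu,\bu'$, put $\xi=|\bu\cdot\bu'|$ and $\Delta=\E[\xi^{\ell+1}/(1-\xi)]$. We have $\E\xi^{2\ell+2}\le((2\ell+2)/d)^{\ell+1}$ and $\E(1-\xi)^{-2}=O(1)$. Cauchy--Schwarz gives
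\[
\Delta=O\big((25\alpha d)^{-1/(200\alpha)}\big).
\]

Let $S$ be a set of directions of measure $\beta>0$, and let $P_S$ be the average of $P_\bu$ over $S$. We claim that $\chi^2(P_S\|P_0)\le4\Delta/\beta^2$. To see this, replace $\x$ by $r\x+\sqrt{1-r^2}\,\mathbf z$, where $0<r<1$ and $\mathbf z$ is an independent standard Gaussian. The resulting version of $P_\bu$ has density
\[
1+\sum_{j>\ell}r^ja_j(y)h_j(\bu\cdot\x)
\]
with respect to $P_0$. The expectation of $h_i(\bu\cdot\x)h_j(\bu'\cdot\x)$ is $(\bu\cdot\bu')^j$ if $i=j$ and zero otherwise. So the smoothed mixture has $\chi^2$-divergence at most $4\,\E_{\bu,\bu'\in S}\sum_{j>\ell}\xi^j\le4\Delta/\beta^2$. Let $r\to1$. The claim follows because $\chi^2$ is lower semicontinuous under weak convergence.

Fix a query $f$. Let $S$ be the set of $\bu$ with $\E_{P_\bu}f-\E_{P_0}f>\Delta^{1/4}$. If its measure $\beta$ is positive, Cauchy--Schwarz gives $\Delta^{1/2}\le\chi^2(P_S\|P_0)$, so $\beta\le2\Delta^{1/4}$. The same holds for $-f$.

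Now draw $\bu$ uniformly and answer every query by its expectation under $P_0$. Suppose there are at most $\Delta^{-1/4}/40$ queries, each of tolerance at least $\Delta^{1/4}$. Then all answers are legal for $P_\bu$ with probability at least $9/10$, and the output is independent of $\bu$.

A fixed vector is within $1/2$ of $\bu$ with probability $2^{-\Omega(d)}$. So a list of $2^{cd}$ vectors succeeds with probability at most $1/10$. For fixed $\x\ne0$, the variable $\bu\cdot\x$ has density at most $\sqrt d/\|\x\|_2\le d/\|\x\|_1$. So a fixed $k$-list predictor is correct at accuracy $1/(100kd)$ on expected mass at most $1/50$. It is correct on mass $1/2$ with probability at most $1/25$. The total success probability is therefore below $1/2$.
\end{proof}

\section{Conclusion}

Distribution-free regression with Massart noise does not need a clean majority. For every constant noise rate below $1$, lists of the optimal size can be learned in polynomial time, and the exponent $O(1/\alpha)$ matches an SQ lower bound for Gaussian examples. In place of certificates of anti-concentration, the algorithm uses a dimension count that is valid at every example.

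Three questions remain. Can the exponent in Theorem~\ref{thm:noise} be made polynomial in $1/\alpha$? Can Definition~\ref{def:spread} be weakened to a condition on hyperplanes alone? Finally, can symmetry in Corollary~\ref{cor:relu}(a) be replaced by the assumption of~\cite{DPT21} that every homogeneous halfspace has noticeable mass?

\end{document}
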